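\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Confidence for Adaptive Data Analysis\\ via Log-Concave Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the probability with which $k$ adaptively chosen statistical queries can all be answered to accuracy $\alpha$ from $n$ samples. To reach failure probability $\beta$, the established bounds either grow linearly in $k$ or multiply $\sqrt k$ by at least $\sqrt{\log(1/\beta)}$. We show that the costs of adaptivity and of confidence add: an efficient mechanism needs only $O(\log(1/\beta)/\alpha^2)+\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples, where the second term does not depend on $\beta$. This is optimal in all three parameters, up to logarithmic factors in $k$ and $1/\alpha$. We also determine the exact error exponent. For fixed $\alpha$ and any $k=o(n^2/\log^2 n)$, the best failure probability is $(1-4\alpha^2)^{n/2+o(n)}$, the same as for a single query. The proofs use the log-concavity of the transcript's likelihood in the empirical distribution. Finally, we show that noise addition has no such guarantee for general low-sensitivity queries.
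\end{abstract}

\section{Introduction}

A basic difficulty in the practice of machine learning is that data sets are used more than once. Models are tuned on a test set, and each analysis is chosen in light of the previous ones. If $k$ quantities are estimated in this way from the same $n$ samples, how sure can one be that all the estimates are right?

For queries that are fixed in advance the answer is classical. Empirical averages of $[0,1]$-valued functions are all within $\alpha$ of their means, except with probability $2k\exp(-2n\alpha^2)$. Failure is exponentially unlikely in $n$, and confidence $1-\beta$ costs an additive $\log(1/\beta)/(2\alpha^2)$ samples.

For adaptive queries, two kinds of guarantees go back to \citet{DFH15a,DFH15b}. The first counts the bits revealed by the answers. It preserves the exponential decay, but supports only $k=O(n)$ queries. The second rests on differential privacy and supports up to $k\approx n^2$ queries \citep{BNS16}, which is the most possible \citep{HU14,SU15}. Its sample size, however, scales as $\sqrt{k\log(1/\beta)}$ even in its sharpest form \citep{DK22}. At constant accuracy the failure probability so obtained is $\exp(-\Theta(n^2/k))$ for $k\ge n$. The exponential decay is thus lost as soon as there are many more queries than samples.

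We show that this loss is unnecessary. If suitable bounded noise is added to each empirical average, then with probability at least $1-\beta$ the answers $a_t$ and the true means $P(q_t)$ satisfy
\begin{equation}\label{eq:intro}
\max_{t\le k}|a_t-P(q_t)|\le \sqrt{\frac{\log(4k/\beta)}{2n}}+\sqrt{\frac{2\sqrt k\,\log(4k)}{n}} .
\end{equation}
The first term is essentially the non-adaptive bound, with the same constant. The second term is the price of adaptivity, and it \textbf{does not depend on $\beta$}.

Our results are the following:
\begin{itemize}
\item we prove that the Chernoff bound survives $k$ noisy answers, with a loss of order $\sqrt k\log k$ in the exponent (Theorem~\ref{thm:noise}). This gives~\eqref{eq:intro}, and the exact optimal error exponent for every $k=o(n^2/\log^2n)$ (Corollary~\ref{cor:exponent});
\item we construct a mechanism that uses $O(\log(1/\beta)/\alpha^2)+\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples (Theorem~\ref{thm:main}). This determines the sample complexity jointly in $k$, $\alpha$ and $\beta$, up to logarithmic factors that do not involve $\beta$;
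\item we show that for nonlinear queries of the same sensitivity, noise addition does need a sample size of order $\sqrt{k\log(1/\beta)}$, up to a logarithmic factor (Theorem~\ref{thm:nonlinear}). Hence no argument that uses only the sensitivity of the queries can prove~\eqref{eq:intro}.
\end{itemize}

\subsection{Related Work}

The link between differential privacy and generalization is due to \citet{DFH15a}. It was sharpened by \citet{BNS16} and \citet{JLN20}, and \citet{DK22} combined it with bounded noise to obtain Theorem~\ref{thm:DK} below. They describe the resulting dependence on $k$ and $\beta$ as optimal, with reference to \citet{BNS16}. What the latter prove is that the passage from privacy to generalization is tight for general private algorithms, and this leaves room for other arguments. Mutual information gives bounds in expectation \citep{RZ16,FS18}. The high-probability bounds of \citet{Bla23} for subsampling again multiply $\sqrt k$ by a function of $\beta$. Description length \citep{DFH15b} and maximal leakage \citep{EGI21} give exponential tails, but their composition rules are linear in $k$.

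A separate line of work concerns the dependence on $\alpha$. \citet{NSS18} show that $\sqrt k/\alpha^2$ samples are needed by mechanisms that protect their whole sample from overfitting. \citet{GLL26} take up the question of whether $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples suffice in general. We claim no priority for that rate at constant confidence. Our subject is the dependence on $\log(1/\beta)$, which may be as large as $n\alpha^2$.

Several of our tools have well-known antecedents. Proposition~\ref{prop:general} uses the regret identity of mirror descent \citep{CL06}. Regret bounds have been turned into confidence sets, tail bounds and generalization bounds by \citet{APS12}, \citet{RS17} and \citet{LN23}. Here the online learner predicts the mechanism's outputs, and its comparator is the data set. We use symmetrization in the supersample form of \citet{SZ20}. Checking guesses against a holdout set, and paying only for the wrong ones, comes from \citet{DFH15b}, \citet{BH15} and \citet{RRS20}. Correcting a proxy whenever it fails a check comes from \citet{HR10}, and our potential is a variant of the least-squares objective for importance weights of \citet{KHS09}.

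\section{Preliminaries, Setup, and a General Inequality}

\subsection{Preliminaries}

\subsubsection{Binary Divergence}
Let $\kl(x\|p)=x\log\frac xp+(1-x)\log\frac{1-x}{1-p}$. Pinsker's inequality states that $\kl(x\|p)\ge2(x-p)^2$. For $0<p\le x\le1$ one has
\begin{equation}\label{eq:kl}
\kl(x\|p)=\sup_{\theta\ge0}\big\{\theta x-\log(1-p+pe^\theta)\big\}.
\end{equation}

\subsubsection{Logistic Noise}
Let $F(z)=1/(1+e^{-z})$. The logistic distribution of scale $\sigma$ has distribution function $F(z/\sigma)$. The logarithm of its density is concave, with derivative in $[-1/\sigma,1/\sigma]$. The function $\log F$ is also concave, with derivative $1-F$.

We write $\Log(\tau,N)$ for the logistic distribution of scale $\sigma=\tau/\log(4N)$, conditioned on $[-\tau,\tau]$. The conditioning removes mass $2/(1+4N)\le 1/(2N)$. The joint density of $N$ draws therefore grows by a factor of at most $(1-\frac1{2N})^{-N}\le2$, which proves the following.

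\begin{lemma}\label{lem:trunc}
Suppose a procedure draws at most $N$ independent variables from $\Log(\tau,N)$. The expectation of any nonnegative function of its input and its run is at most twice the value it has under unconditioned logistic noise of the same scale.
\end{lemma}

\subsection{Problem Setup}

Let $P$ be an unknown distribution on a finite set $\Z$. None of our bounds depends on $|\Z|$. A mechanism holds a sample $S$ of $n$ independent draws from $P$. In round $t=1,\dots,k$, an analyst chooses a \emph{statistical query} $q_t:\Z\to[0,1]$ and the mechanism returns $a_t\in\R$. The analyst may know $P$, and $q_t$ may depend on $a_1,\dots,a_{t-1}$. By conditioning on its coins, we take the analyst to be deterministic.

The mechanism is \emph{$(\alpha,\beta)$-accurate} if, for every $\Z$, every $P$ and every analyst,
\[
\Pr\Big(\max_{t\le k}|a_t-P(q_t)|>\alpha\Big)\le\beta ,\qquad\text{where } P(q)=\E_{Z\sim P}\,q(Z).
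\]
Let $n^\star(k,\alpha,\beta)$ be the least $n$ for which such a mechanism exists. Let $\beta^\star(n,k,\alpha)$ be the infimum of the achievable $\beta$. Our point of comparison is the following.

\begin{theorem}[{\citealp[Section 1.2]{DK22}}]\label{thm:DK}
If $\alpha,\beta\in(0,1/2)$ and $\alpha\beta\ge4\exp\big(-k/(\log^2k\,(\log\log k)^4)\big)$, then
\[
n^\star(k,\alpha,\beta)=O\left(\frac{\sqrt{k\log(1/(\alpha\beta))}}{\alpha^2}\right).
\]
\end{theorem}

For $\alpha$ and $\beta$ below an absolute constant, the known lower bound is
\begin{equation}\label{eq:lower}
n^\star(k,\alpha,\beta)\ge\tilde\Omega\Big(\frac{\sqrt k}{\alpha}\Big)+\Omega\Big(\frac{\log(1/\beta)}{\alpha^2}\Big).
\end{equation}
The first term is due to \citet{HU14} and \citet{SU15}; see \citet{BNS16} for this form. The second is the cost of estimating the bias of one coin.

\subsection{Notation}
Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean norm. For $f:\Z\to\R$, we write $P(f)$ for its mean and $S(f)$ for its average over a sample $S$. We put $(P\pm S)(f)=P(f)\pm S(f)$, and we identify sets with their indicators. If $u:\Z\to\R$ and $\psi:\R\to\R$, then $\psi(u)$ denotes the composition. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log(2k/\alpha)$ only.

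\subsection{General Inequality}

Let $X$ be a random vector in $\R^d$, which is observed through a sequence $Y=(Y_1,\dots,Y_T)$. The length $T$ may be a bounded stopping time. Given $X=x$ and the past $y^{t-1}$, the observation $Y_t$ has density (or mass function) $p_t(\cdot\,|\,x,y^{t-1})$. Put $p(y|x)=\prod_tp_t(y_t|x,y^{t-1})$. We make two assumptions.
\begin{itemize}
\item \textbf{Assumption 1 (Log-concavity):} $p_t(\cdot\,|\,x,y^{t-1})$ is a positive probability density for every $x\in\R^d$, and $\log p_t(y_t|x,y^{t-1})$ is concave and differentiable in $x$.
\item \textbf{Assumption 2 (Moments):} there is a convex differentiable $R:\R^d\to\R$ with $R(0)=0$ such that $\E\,e^{\ip\theta X}\le e^{R(\theta)}$ for all $\theta$.
\end{itemize}
Fix $\gamma>1$. For a sequence $y$, set $G_0=0$ and define recursively
\begin{align*}
x_t&=\nabla R(\gamma G_{t-1}), & g_t&=\nabla_x\log p_t(y_t|x_t,y^{t-1}),\\
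G_t&=G_{t-1}+g_t, & B_t&=R(\gamma G_t)-R(\gamma G_{t-1})-\gamma\ip{g_t}{x_t}.
\end{align*}
The point $x_t$ depends only on $y^{t-1}$. Hence $Q(y)=\prod_tp_t(y_t|x_t,y^{t-1})$ is a probability density on sequences.

\begin{proposition}\label{prop:general}
Under Assumptions 1 and 2, for every sequence $y$ and every $v\in\R^d$,
\begin{equation}\label{eq:general}
\E_X\Big[p(y|X)\,e^{(1-1/\gamma)(\ip vX-R(v))}\Big]\le Q(y)\exp\Big(\frac1\gamma\sum_tB_t\Big).
\end{equation}
\end{proposition}

The inequality holds for each $y$ separately, so $v$ may be chosen as a function of $y$ before integrating. In this way it bounds the moment generating function of a statistic that is selected after the observations. The cost $B_t$ of a round is quadratic in the gradient $g_t$, as in the composition of private mechanisms. Unlike in that setting, no exceptional set of transcripts has to be discarded.

\begin{proof}
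Let $G=G_T$. Summing the definition of $B_t$ gives $\gamma\sum_t\ip{g_t}{x_t}=R(\gamma G)-\sum_tB_t$. By Assumption 1, for all $x$,
\[
\log\frac{p(y|x)}{Q(y)}\le\sum_t\ip{g_t}{x-x_t}=\ip Gx-\frac1\gamma R(\gamma G)+\frac1\gamma\sum_tB_t .
\]
The vector $G$ depends on $y$ but not on $x$. By Assumption 2 and the convexity of $R$,
\[
\log\E\,e^{\ip{G+(1-1/\gamma)v}{X}}\le\frac1\gamma R(\gamma G)+\Big(1-\frac1\gamma\Big)R(v).
\]
When the two displays are combined, the terms $R(\gamma G)$ cancel and~\eqref{eq:general} remains.
\end{proof}

\section{Additive Noise}\label{sec:noise}

We first consider the mechanism that returns $a_t=S(q_t)+\xi_t$, where the $\xi_t$ are independent draws from $\Log(\tau,k)$. Its answers are always within $\tau$ of the empirical averages, so it only remains to control overfitting.

\begin{theorem}\label{thm:noise}
Let $f:\Z\to[0,1]$ be determined by the answers of this mechanism. For every $\epsilon>0$,
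\begin{equation}\label{eq:noise}
\Pr\Big(\kl\big(S(f)\,\|\,P(f)\big)\ge\epsilon\Big)\le4\exp\left(-n\epsilon+\frac{\log(4k)}{\tau}\sqrt{\frac{k\epsilon}2}\right).
\end{equation}
If $\tau^2=\sqrt k\log(4k)/(2n)$, then for every $\beta\in(0,1)$ the bound~\eqref{eq:intro} holds with probability at least $1-\beta$.
\end{theorem}

Note that the mechanism does not need to know $\beta$. At constant accuracy and $k=n^{3/2}$, for example, Theorem~\ref{thm:DK} gives failure probability $e^{-\Theta(\sqrt n)}$, while Theorem~\ref{thm:noise} gives $e^{-\Theta(n)}$.

\begin{proof}
By Lemma~\ref{lem:trunc}, at the cost of a factor $2$ we may use unconditioned noise of scale $\sigma=\tau/\log(4k)$. Let $X\in\R^\Z$ be the empirical distribution of $S$, and let $Y_t=a_t$. Then $S(q_t)=\ip{q_t}X$. For $x\in\R^\Z$, let $p_t(\cdot\,|\,x,y^{t-1})$ be the logistic density centered at $\ip{q_t}x$. Assumption 1 holds, and $g_t=c_tq_t$ for a scalar $c_t$ with $|c_t|\le1/\sigma$.

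Assumption 2 holds with equality for $R(\theta)=n\log P(e^{\theta/n})$. The second derivative of $R$ in direction $g$ is $1/n$ times the variance of $g$ under a tilt of $P$. Since $g_t$ takes values in an interval of length $1/\sigma$, its variance under any distribution is at most $1/(4\sigma^2)$. Taylor's theorem gives $B_t\le\gamma^2/(8n\sigma^2)$.

Fix $y$, and with it $f$ and $\mu=P(f)$. Let $A_y$ be the event that $S(f)\ge\mu$ and $\kl(S(f)\|\mu)\ge\epsilon$. Either $A_y$ has probability zero, or $0<\mu<1$ and $A_y=\{S(f)\ge z\}$ for some $z>\mu$ with $\kl(z\|\mu)=\epsilon$. In the latter case take $v=n\theta f$ with $\theta\ge0$. Since $P(e^{\theta f})\le1-\mu+\mu e^\theta$, on $A_y$ we have
\[
\ip vX-R(v)\ge n\big(\theta z-\log(1-\mu+\mu e^\theta)\big).
\]
Applying Proposition~\ref{prop:general} and optimizing over $\theta$ by~\eqref{eq:kl}, we obtain
\[
\E_X\big[p(y|X)\mathbf 1_{A_y}\big]\le Q(y)\exp\Big(-n\epsilon+\frac{n\epsilon}\gamma+\frac{\gamma k}{8n\sigma^2}\Big).
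\]
Choose $\gamma=n\sigma\sqrt{8\epsilon/k}$, so that the last two terms add up to $\sqrt{k\epsilon/2}/\sigma$. If this $\gamma$ is at most $1$, then~\eqref{eq:noise} is trivial. Integrating over $y$ bounds the upper tail. The lower tail follows by considering $1-f$. This proves~\eqref{eq:noise}.

For the stated $\tau$, Pinsker's inequality and a union bound over $f=q_1,\dots,q_k$ give
\[
\Pr\Big(\max_t|(P-S)(q_t)|\ge x\Big)\le4k\,e^{-2nx(x-\tau)}.
\]
This is at most $\beta$ for $x=\tau+\sqrt{\log(4k/\beta)/(2n)}$. Outside this event the error is at most $x+\tau$, which is the right-hand side of~\eqref{eq:intro}.
\end{proof}

Because~\eqref{eq:noise} retains the full Chernoff exponent $n\epsilon$, it determines the best failure probability over all mechanisms.

\begin{corollary}\label{cor:exponent}
Fix $\alpha\in(0,1/2)$, and let $1\le k_n=o(n^2/\log^2n)$. Then
\[
\lim_{n\to\infty}\frac1n\log\frac1{\beta^\star(n,k_n,\alpha)}=\frac12\log\frac1{1-4\alpha^2}.
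\]
\end{corollary}

The proof is given in Appendix~\ref{app:exponent}. The range of $k$ is the largest possible up to the logarithm: for a small constant $\alpha$, some $k=O(n^2)$ queries already force a constant failure probability \citep{SU15}.

\section{Noisy Comparisons}\label{sec:main}

The adaptivity term in~\eqref{eq:intro} corresponds to $\tilde O(\sqrt k/\alpha^2)$ samples. To match~\eqref{eq:lower}, a mechanism has to let part of its sample be overfit \citep{NSS18}. We now show that this is compatible with optimal confidence.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $k\ge1$, $\alpha,\beta\in(0,1/2)$ and $\delta\in(0,1]$, and put $b=\log\frac2{\delta\alpha}$ and $\lambda=\log\frac{2k}{\delta\alpha}$. If
\begin{equation}\label{eq:main}
n\ge\frac{(1+\delta)\log(1/\beta)}{2\alpha^2}+Cb^4\left(\frac{\lambda^2\sqrt k+\log(1/\beta)}{\delta\alpha}+\frac{\lambda^2}{\delta^3\alpha^2}\right),
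\end{equation}
then the mechanism of Section~\ref{sec:mech} is $(\alpha,\beta)$-accurate. In particular, taking $\delta=1$,
\begin{equation}\label{eq:main2}
n^\star(k,\alpha,\beta)\le O\Big(\frac{\log(1/\beta)}{\alpha^2}\Big)+\tilde O\Big(\frac{\sqrt k}\alpha+\frac1{\alpha^2}\Big).
\end{equation}
\end{theorem}

The passage to~\eqref{eq:main2} uses that $\alpha\log^4(2/\alpha)$ is bounded. The result matches~\eqref{eq:lower}, with no restriction on how small $\beta$ may be. Moreover, for fixed $\delta$ and $\alpha\to0$, the coefficient of $\log(1/\beta)$ in~\eqref{eq:main} is $(1+\delta+o(1))/(2\alpha^2)$. It thus comes arbitrarily close to the coefficient in Hoeffding's inequality.

\subsection{The Mechanism}\label{sec:mech}

The mechanism consists of $H$ levels of reweighted samples and a holdout set. Level $1$ supplies the answers. Each level is checked against the next, and the last one against the holdout set. When two levels disagree, both adjust their weights, and the higher one moves half as much. The budget of disagreements halves from one level to the next, so the holdout set sees very few.

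\paragraph{Parameters.} Let $J$ be the least positive integer with $(6J+2)2^{-J}\le\delta\alpha/8$. Set
\[
\tau=2^{-J},\quad \eta=\frac\tau9,\quad K=4^J,\quad N=3(k+K)2^J,\quad \nu=\log(4N),\quad L=\log\frac1\beta+3\nu .
\]
Note that $J\le\nu$ and $J^2\le N$. Let $M$ be the largest power of two with $M\le\min\{2^J,\,1+\delta L/(2\nu)\}$. Define $H$ by $2^HM=K$, so that $J\le H\le2J$. For a large absolute constant $C_0$, let
\begin{equation}\label{eq:m}
m=\Big\lceil C_0\Big(\nu^2\,2^J\big(\sqrt k+\sqrt K\big)+L\big(J2^J+2^H\big)\Big)\Big\rceil .
\end{equation}
Level $\ell\in\{1,\dots,H\}$ receives blocks $S_{\ell,0},\dots,S_{\ell,J_\ell}$ of $m$ samples each, where $J_\ell=\max\{J-\ell,0\}$. All blocks are disjoint, and there are at most $2J^2$ of them. The remaining $n_0$ samples form the holdout set $S_\star$. In Appendix~\ref{app:count} we check that~\eqref{eq:main} implies
\begin{equation}\label{eq:n0}
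n_0\ge m\qquad\text{and}\qquad\sqrt{\frac{L+M\nu}{2n_0}}\le\Big(1-\frac\delta8\Big)\alpha .
\end{equation}

\paragraph{Weights.} Let $r_j:\R\to[0,2]$ be the tent function with its peak, of height $2$, at the point $2^j$. Its base is $[-1,2]$ for $j=0$, and $[2^{j-1},2^{j+1}]$ for $j\ge1$. Level $\ell$ keeps a function $u_\ell:\Z\to\R$, initially zero. We call $(u_1,\dots,u_H)$ the \emph{state}. The estimates of a query $q$ are
\[
V_\ell(q)=\sum_{j=0}^{J_\ell}S_{\ell,j}\big(r_j(u_\ell)\,q\big)\quad(1\le\ell\le H),\qquad V_{H+1}(q)=S_\star(q).
\]
Initially $V_\ell(q)=S_{\ell,0}(q)$. If the analyst finds a region that one block has missed, then $u_\ell$ grows there and the region is handed to the next block.

\paragraph{Answering a query.} The data affect the run only through the comparisons
\[
\Test(z)=\mathbf 1\{z+\xi>0\},\qquad\text{with a fresh }\xi\sim\Log(\tau,N)\text{ in each call.}
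\]
The mechanism keeps a counter, which starts at zero and is never reset. On a query $q$ it does the following.
\begin{enumerate}
\item For $\ell=1,\dots,H$ and $s=\pm1$, run $\Test\big(s(V_\ell(q)-V_{\ell+1}(q))-2\tau\big)$. We call these tests of \emph{type $\ell$}, and an outcome $1$ a \emph{conflict at $\ell$}. As soon as a conflict occurs:
\begin{itemize}
\item set $u_\ell\gets u_\ell-s\eta q$ and, if $\ell<H$, set $u_{\ell+1}\gets u_{\ell+1}+s\eta q/2$;
\item add $2^\ell$ to the counter;
\item if the counter is at least $K$, \emph{abort} and answer $0$ from now on. Otherwise restart Step 1.
\end{itemize}
\item After a full pass without conflict, run $\Test(i\tau-V_1(q))$ for $i=0,1,\dots,2^J-1$ until one of them returns $1$, and answer $i\tau$. If none does, answer $1$. These tests are of \emph{type $0$}.
\end{enumerate}
The functions $u_\ell$ need only be stored at the sample points. The mechanism evaluates each query once on each sample, and performs $O(n(k+K))$ arithmetic operations in total.

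\paragraph{Budgets.} The following bounds hold for every sequence of test outcomes. Since $K/2^\ell$ is an integer, there are at most $K/2^\ell$ conflicts at $\ell$, and at most $K/2$ conflicts in all. Hence there are at most $N$ states, and at most $2H(k+K)+k2^J\le N$ tests. Also,
\begin{equation}\label{eq:ubound}
\|u_\ell\|_\infty\le\eta\frac K{2^\ell}+\frac\eta2\cdot\frac K{2^{\ell-1}}\le2^{J_\ell}.
\end{equation}
Finally, the function $\bar u=\sum_\ell2^{\ell-H}u_\ell$ changes only at a conflict at $H$, where it changes by $-s\eta q$. Thus $\|\bar u\|_\infty\le\eta M\le1$.

\subsection{Bound for a Single Block}

A \emph{comparison tree} is a binary tree of depth at most $N$ in which every internal node has two children, and carries a number $c$ and a function $w:\Z\to[-2,2]$. It is run on a sample $S$ by starting at the root and repeatedly moving to the child indexed by $\Test(c+S(w))$. Recall that the noise has scale $\sigma=\tau/\nu$.

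\begin{lemma}\label{lem:block}
Consider a comparison tree with at most $e^\Lambda$ leaves, each of which is labeled with at most $N$ functions $\phi:\Z\to[-1/4,\infty)$. Run it on a sample $S$ of $m$ independent draws from $P$, and let $a$ be the largest value of $P(w\ne0)$ at a visited node. Suppose that
\[
m\sigma^2\ge4,\qquad \rho:=\frac{4\Lambda}{(m\sigma)^2}\le\frac18,\qquad L\ge\log N .
\]
Then with probability at least $1-8Ne^{-L}$, every label $\phi$ of the leaf that is reached satisfies
\begin{equation}\label{eq:block}
(P-S)(\phi)\le8P(\phi^2)+10\rho a+\frac{6L}m .
\end{equation}
\end{lemma}

A union bound over the leaves would give a term of order $\Lambda/m$. The lemma reduces it by a factor of order $a/(m\sigma^2)$, and the confidence term $L/m$ stays separate. It follows from Proposition~\ref{prop:general}, applied to the signs in a symmetrization, and its proof is given in Appendix~\ref{app:block}.

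\subsection{Proof of Theorem~\ref{thm:main}}

Let $\psi_j(x)=\int_0^xr_j$. Let $h$ be the Huber function, that is, $h(x)=x^2/2$ for $|x|\le1$ and $h(x)=|x|-1/2$ otherwise. We use the following elementary facts, which are verified in Appendix~\ref{app:weights}.

\begin{lemma}\label{lem:weights}
\begin{enumerate}
\item[(a)] The Lipschitz constants of $r_0,r_1,\dots$ sum to at most $6$.
\item[(b)] $\sum_{j=0}^{i}\psi_j(x)=x+h(x)$ whenever $x\le2^i$.
\item[(c)] $\psi_0\ge-1/2$ and $\psi_0^2\le13h$.
\item[(d)] For $j\ge1$ we have $0\le\psi_j\le2^{j+1}$, and $h(x)\ge2^{j-2}$ whenever $r_j(x)\neq0$. Moreover, $\sum_{j\ge1}\psi_j\le2h$.
\end{enumerate}
\end{lemma}

Draw the noise for each type of test from a separate independent sequence. We will count runs as follows. If a binary tree has depth at most $N$ and at most $B$ ones on each branch, then it has at most $(N+1)^B\le e^{B\nu}$ leaves, because a leaf is determined by the positions of its ones.

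\paragraph{Step 1: the holdout set.} Condition on all blocks and on the noise of all types other than $H$. The run is then a function of the outcomes of the tests of type $H$, at most $M$ of which are ones. So it belongs to a list of at most $e^{M\nu}$ runs that does not depend on $S_\star$. By Hoeffding's inequality, a union bound and~\eqref{eq:n0}, with probability at least $1-2ke^{-L}$,
\begin{equation}\label{eq:hoeff}
\max_t|(P-S_\star)(q_t)|\le(1-\delta/8)\alpha .
\end{equation}
For a fixed $\phi$ with $|\phi|\le1$, the inequality $e^\phi\le1+\phi+\phi^2$ gives $\E\exp\big(n_0[S_\star(\phi)-P(\phi)-P(\phi^2)]\big)\le1$. We apply this to $\phi=\bar u/16$ for every state of every run in the list. With probability at least $1-Ne^{-L}$, every state of the actual run satisfies
\begin{equation}\label{eq:bern}
S_\star(\bar u)-P(\bar u)\le\frac{P(\bar u^2)}{16}+\frac{16(L+M\nu)}{n_0}.
\end{equation}

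A pass without conflict implies $|V_\ell(q)-V_{\ell+1}(q)|\le3\tau$ for all $\ell$, since $|\xi|\le\tau$. The answer is within $2\tau$ of the projection of $V_1(q)$ onto $[0,1]$. As $S_\star(q)\in[0,1]$, the answer is within $(3H+2)\tau\le\delta\alpha/8$ of $S_\star(q)$. Thus, on the event~\eqref{eq:hoeff}, all answers are accurate unless the mechanism aborts. It remains to rule out an abort.

\paragraph{Step 2: conflicts decrease a potential.} Define
\[
F_\ell(u)=\sum_{j=0}^{J_\ell}S_{\ell,j}\big(\psi_j(u)\big),\qquad \Phi=\sum_{\ell=1}^H2^\ell F_\ell(u_\ell)-2^HS_\star(\bar u).
\]
By Lemma~\ref{lem:weights}(a), $F_\ell(u_\ell+cq)\le F_\ell(u_\ell)+cV_\ell(q)+3c^2$ for all real $c$. A conflict at $\ell$ implies $s(V_\ell(q)-V_{\ell+1}(q))>\tau$. Both for $\ell<H$ and for $\ell=H$, it therefore changes $\Phi$ by at most
\[
2^\ell\Big(-\eta s\big(V_\ell(q)-V_{\ell+1}(q)\big)+\frac92\eta^2\Big)\le-2^\ell\frac{\tau^2}{18}.
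\]
Initially $\Phi=0$, and $K\tau^2=1$. Hence
\begin{equation}\label{eq:descent}
\Phi\le0\ \text{ in every state},\qquad \Phi\le-\frac1{18}\ \text{ in the last state of a run that aborts}.
\end{equation}

\paragraph{Step 3: the potential measures overfitting.} Let $W=\sum_\ell2^\ell P(h(u_\ell))$, and let $W^*$ be its maximum over the states of the run. By Lemma~\ref{lem:weights}(b), equation~\eqref{eq:ubound} and the identity $\sum_\ell2^\ell u_\ell=2^H\bar u$,
\begin{equation}\label{eq:identity}
\Phi=W-\sum_{\ell=1}^H2^\ell\sum_{j=0}^{J_\ell}(P-S_{\ell,j})\big(\psi_j(u_\ell)\big)-2^H\big(S_\star(\bar u)-P(\bar u)\big).
\end{equation}
The function $h$ is convex with $h(0)=0$, and the coefficients $2^{\ell-H-1}$ sum to less than $1$. Therefore $\bar u^2/8=h(\bar u/2)\le\sum_\ell2^{\ell-H-1}h(u_\ell)$, and so $2^HP(\bar u^2)\le4W$. By~\eqref{eq:bern}, \eqref{eq:n0} and~\eqref{eq:m},
\begin{equation}\label{eq:top}
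2^H\big(S_\star(\bar u)-P(\bar u)\big)\le\frac W4+\frac{16(2^HL+K\nu)}m\le\frac W4+\frac{16}{C_0}.
\end{equation}

\paragraph{Step 4: the blocks.} Fix $(\ell,j)$. The block $S_{\ell,j}$ enters only the tests of types $\ell-1$ and $\ell$. Condition on all other samples and on the noise of all other types. The run is then described by a comparison tree for $S_{\ell,j}$, with $w=\pm r_j(u_\ell)q$ at each node.

A branch of this tree has at most $k+K/2$ ones if $\ell=1$, and at most $3K/2^\ell$ ones if $\ell\ge2$. We may thus take $\Lambda=3(k+K)2^{-\ell}\nu$. By~\eqref{eq:m} and $J\le\nu$, the corresponding value of $\rho$ is
\begin{equation}\label{eq:rho}
\rho_\ell=\frac{12(k+K)\nu^3}{2^\ell(m\tau)^2}\le\frac{12}{C_0^2\,J\,2^\ell}.
\end{equation}
Also $m\sigma^2\ge C_0$, so Lemma~\ref{lem:block} applies when $C_0$ is large.

Let $\theta=1/544$. We label each leaf with the functions $\theta2^{-j}\psi_j(u_\ell)$, one for each state of the corresponding run. For $j=0$ we use $a\le1$. For $j\ge1$, Lemma~\ref{lem:weights}(d) and Markov's inequality give $a\le2^{2-j-\ell}W^*$. Then~\eqref{eq:block} and Lemma~\ref{lem:weights}(c,d) show that, in every state,
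\begin{align*}
(P-S_{\ell,0})(\psi_0(u_\ell))&\le104\,\theta P(h(u_\ell))+\frac1\theta\Big(10\rho_\ell+\frac{6L}m\Big),\\
(P-S_{\ell,j})(\psi_j(u_\ell))&\le16\,\theta P(\psi_j(u_\ell))+\frac1\theta\Big(\frac{40\rho_\ell W^*}{2^\ell}+\frac{6\cdot2^jL}m\Big)\qquad(j\ge1).
\end{align*}
We sum over $j$, using $\sum_{j\ge1}\psi_j\le2h$ and $136\,\theta=1/4$. We then multiply by $2^\ell$ and sum over $\ell$. The double sum in~\eqref{eq:identity} is at most
\begin{equation}\label{eq:blocks}
\frac W4+\frac{40}\theta\left(\sum_\ell2^\ell\rho_\ell+JW^*\sum_\ell\rho_\ell+\frac Lm\sum_\ell2^{\ell+J_\ell}\right).
\end{equation}
By~\eqref{eq:rho}, the first two terms in parentheses are at most $24/C_0^2$ and $12W^*/C_0^2$. The third is at most $L(J2^J+2^{H+1})/m\le2/C_0$.

\paragraph{Step 5: conclusion.} The events used above fail with total probability at most
\[
(2k+N+16J^2N)e^{-L}\le(4N)^3e^{-L}=\beta .
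\]
Suppose that none of them fails. For $C_0$ large enough, equations~\eqref{eq:identity}, \eqref{eq:top} and~\eqref{eq:blocks} give, in every state,
\[
\Phi\ge\frac W2-\frac{1+W^*}{40}.
\]
In a state with $W=W^*$, the bound $\Phi\le0$ yields $W^*\le1/19$. Consequently $\Phi\ge-1/20$ in every state. By~\eqref{eq:descent}, the mechanism does not abort. \qed

\section{Nonlinear Queries}

A \emph{low-sensitivity query} is a function $q:\Z^n\to[0,1]$ that changes by at most $1/n$ when one sample is replaced. Its true value is its expectation under $P^n$. Arguments based on privacy, including Theorem~\ref{thm:DK}, treat such queries and statistical queries alike. Assumption 1 distinguishes between them, and the next result shows that the distinction is needed.

\begin{theorem}\label{thm:nonlinear}
Consider a mechanism that answers $q(S)+\xi$, with independent centered noise in $[-1/20,1/20]$. Let $n\ge100$, and let $D$ be an integer with $4\le D\le n/20$. There are a distribution $P$ and an analyst who asks at most $2n^2\log(2n)/D$ low-sensitivity queries, such that some answer has error more than $1/10$ with probability at least $2^{-D-3}$.
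\end{theorem}

For instance, take the mechanism of Section~\ref{sec:noise} with $\tau=1/20$ and $k=n^{3/2}$. At accuracy $1/10$, it fails with probability $e^{-\Omega(n)}$ on statistical queries, but with probability at least $e^{-O(\sqrt n\log n)}$ on low-sensitivity queries. The theorem concerns noise addition only. We leave open whether other mechanisms can do better for this class.

The analyst fixes a large code, and bets that the data set is closer to one codeword than to all others by a margin of order $D$. It then learns the index of that codeword bit by bit. Each bit removes half of the competitors and so widens the margin. The $j$-th bit costs only about $n^2/(D+j)^2$ queries, and these costs sum to about $n^2/D$. The details are given in Appendix~\ref{app:nonlinear}.

\appendix

\section{Proof of Corollary~\ref{cor:exponent}}\label{app:exponent}

Write $E(\alpha)=\frac12\log\frac1{1-4\alpha^2}$.

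\paragraph{Achievability.} For $x,p,p'\in[0,1]$,
\begin{equation}\label{eq:bhat}
\kl(x\|p)+\kl(x\|p')\ge-2\log\Big(\sqrt{pp'}+\sqrt{(1-p)(1-p')}\Big)\ge-\log\big(1-(p-p')^2\big).
\end{equation}
The first step is Jensen's inequality. For the second, write $p=\sin^2\omega$ and $p'=\sin^2\omega'$ with $\omega,\omega'\in[0,\pi/2]$. The sum of square roots is then $\cos(\omega-\omega')$, and $|p-p'|\le|\sin(\omega-\omega')|$.

Fix $0<\epsilon<E(\alpha)$. For $a\in\R$, let $I(a)$ be the set of $p\in[0,1]$ such that $\kl(x\|p)\le\epsilon$ for some $x\in[0,1]$ with $|x-a|\le\tau$. We claim that for some $\tau>0$, every $I(a)$ has diameter at most $2\alpha$. If not, let $\tau\to0$. By compactness and the lower semicontinuity of $\kl$, we find $x,p,p'$ with $|p-p'|\ge2\alpha$ and $\kl(x\|p),\kl(x\|p')\le\epsilon$. This contradicts~\eqref{eq:bhat}.

Run the mechanism of Section~\ref{sec:noise} with this $\tau$, and report the midpoint of the convex hull of $I(a_t)$ in place of $a_t$. The queries are still determined by the values $a_t$, so Theorem~\ref{thm:noise} applies. If $\kl(S(q_t)\|P(q_t))<\epsilon$, then $P(q_t)\in I(a_t)$ and the report is $\alpha$-accurate. Since $\sqrt{k_n}\log(4k_n)=o(n)$, a union bound over $t$ gives $\beta^\star\le e^{-n\epsilon+o(n)}$. Finally, let $\epsilon\uparrow E(\alpha)$.

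\paragraph{Converse.} This is the classical two-point argument. Let $\alpha<\alpha'<1/2$, and let $P_\pm$ be the Bernoulli distributions with means $1/2\pm\alpha'$. An $\alpha$-accurate answer to the query $q(z)=z$ distinguishes them. Hence $2\beta^\star\ge\sum_s\min\{P_+^n(s),P_-^n(s)\}$. There are at least $2^n/(n+1)$ strings with $\lfloor n/2\rfloor$ ones. Each has probability at least $(1/4-\alpha'^2)^{(n+1)/2}$ under both distributions. Letting $\alpha'\downarrow\alpha$ gives
\[
\beta^\star(n,k,\alpha)\ge\frac{(1-4\alpha^2)^{(n+1)/2}}{4(n+1)} ,
\]
which completes the proof. \qed

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

For a leaf $y$, let $(c_t,w_t)$ be the data at the $t$-th node on the path to $y$, and let $A_t=\{w_t\neq0\}$. For $t\le N$ beyond the end of the path, put $A_t=\emptyset$. Let $Y$ be the leaf that is reached. For this leaf, $a=\max_tP(A_t)$, and we put $\hat a=\max_tS(A_t)$. We first prove a bound for one arbitrary function $f=f_y:\Z\to\R$ attached to each leaf.

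\paragraph{Symmetrization.} Draw $Z_i^+,Z_i^-$ for $i\le m$ independently from $P$, and let $U$ be uniform on $\{\pm1\}^m$. Put $S=(Z_i^{U_i})_i$ and $S'=(Z_i^{-U_i})_i$. Then $S'$ is a sample from $P^m$ that is independent of $(S,Y)$. Define $\Delta(f)\in\R^m$ by $\Delta(f)_i=(f(Z_i^+)-f(Z_i^-))/2$. We have
\begin{equation}\label{eq:sym}
S(f)=\frac12(S+S')(f)+\frac1m\ip{\Delta(f)}U,\qquad\|\Delta(f)\|^2\le\frac m2(S+S')(f^2).
\end{equation}
Condition on the points $Z_i^\pm$. This fixes $S+S'$ and $\Delta$.

\paragraph{Applying the general inequality.} Suppose for now that the noise is unconditioned. Given $U=x$, the outcome $y_t$ has probability
\[
p_t(y_t|x,y^{t-1})=F\left(\frac{2y_t-1}\sigma\Big(c_t+\frac12(S+S')(w_t)+\frac1m\ip{\Delta(w_t)}x\Big)\right).
\]
This formula defines a distribution on $\{0,1\}$ for every $x\in\R^m$, and it satisfies Assumption 1. Assumption 2 holds for $X=U$ with $R(\theta)=\|\theta\|^2/2$. Take $\gamma=2$, so that $B_t=2\|g_t\|^2$. Proposition~\ref{prop:general}, with $2v$ in place of $v$, reads
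\begin{equation}\label{eq:signs}
\E_U\Big[p(y|U)\,e^{\ip vU-\|v\|^2}\Big]\le Q(y)\exp\Big(\sum_t\|g_t\|^2\Big).
\end{equation}
Let $\pi_t=p_t(y_t|x_t,y^{t-1})$. Then $\|g_t\|=(1-\pi_t)\|\Delta(w_t)\|/(m\sigma)$, and $(1-\pi_t)^2\le\log(1/\pi_t)$. By~\eqref{eq:sym} and $|w_t|\le2$,
\[
\sum_t\|g_t\|^2\le\kappa\log\frac1{Q(y)},\qquad\text{where }\ \kappa=\kappa(y)=\frac2{m\sigma^2}\max_t\,(S+S')(A_t).
\]
The number $\kappa$ does not depend on $U$, and $\kappa\le4/(m\sigma^2)\le1$. Therefore~\eqref{eq:signs} gives
\[
\E_U\Big[p(y|U)\,e^{\ip vU-\|v\|^2-\kappa\Lambda}\Big]\le Q(y)^{1-\kappa}\big(e^{-\Lambda}\big)^\kappa\le Q(y)+e^{-\Lambda}.
\]
The right-hand side sums to at most $2$ over the leaves. We choose $v=-\Delta(f_y)$, use~\eqref{eq:sym}, and average over the points $Z_i^\pm$. Returning to the conditioned noise by Lemma~\ref{lem:trunc}, we obtain, for $f=f_Y$,
\begin{equation}\label{eq:mgf}
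\E\exp\Big(\frac m2\Big[S'(f-f^2)-S(f+f^2)-\rho\max_t\,(S+S')(A_t)\Big]\Big)\le4 .
\end{equation}

\paragraph{Removing the second sample.} Given $(S,Y)$, we have $\E\,e^{mS'(A_t)}\le e^{(e-1)ma}$. Hence
\[
\E\max_tS'(A_t)\le\frac1m\log\sum_{t\le N}\E\,e^{mS'(A_t)}\le2a+\frac{\log N}m .
\]
Apply Jensen's inequality to the expectation over $S'$ in~\eqref{eq:mgf}, and then Markov's inequality. Since $\rho\log N\le L$, with probability at least $1-4e^{-L}$,
\begin{equation}\label{eq:onef}
P(f-f^2)-S(f+f^2)\le\rho(\hat a+2a)+\frac{3L}m .
\end{equation}

\paragraph{Choice of functions.} We use~\eqref{eq:onef} for $2N$ choices of $f$. First take $f=-\frac12\mathbf 1_{A_t}$ for each $t\le N$. The left-hand side is then $\frac14S(A_t)-\frac34P(A_t)$. Maximizing over $t$ and using $\rho\le1/8$ gives $\hat a\le8a+24L/m$. On this event, the right-hand side of~\eqref{eq:onef} is at most $10\rho a+6L/m$.

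Next, pad the labels of each leaf with zero functions so that there are exactly $N$. For the $i$-th label $\phi$, take $f=(\sqrt{1+4\phi}-1)/2$. Then $f+f^2=\phi$ and $f\ge-1/2$, so $|f|=|\phi|/(1+f)\le2|\phi|$. The left-hand side of~\eqref{eq:onef} equals $(P-S)(\phi)-2P(f^2)$, which is at least $(P-S)(\phi)-8P(\phi^2)$. This proves~\eqref{eq:block}, with total failure probability at most $8Ne^{-L}$. \qed

\section{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

(a) The tent $r_0$ has slopes $1$ and $-2$. For $j\ge1$, the tent $r_j$ has slopes $2^{2-j}$ and $-2^{1-j}$. The Lipschitz constants sum to $2+\sum_{j\ge1}2^{2-j}=6$.

(b) On $[2^j,2^{j+1}]$, the tents $r_j$ and $r_{j+1}$ add up to $2$ and all others vanish. So for $x\le2^i$ we have $\sum_{j\le i}r_j(x)=\min\{2,\max\{0,1+x\}\}=1+h'(x)$. Now integrate from $0$.

(c) The function $\psi_0$ increases from $-1/2$ to $5/2$. For $|x|\le1$ we have $|\psi_0(x)|\le\frac32|x|$, so $\psi_0^2\le\frac92h$. For $|x|\ge1$ we have $h\ge1/2$, so $\psi_0^2\le\frac{25}2h$.

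(d) For $j\ge1$, the area under $r_j$ is $\frac32\cdot2^j$. If $r_j(x)\ne0$, then $x>2^{j-1}\ge1$, so $h(x)\ge x/2\ge2^{j-2}$. Finally, $\sum_{j\ge1}r_j$ is at most $2$ and vanishes on $(-\infty,1]$. Hence $\sum_{j\ge1}\psi_j(x)\le2\max\{x-1,0\}\le2h(x)$. \qed

\section{Proof of equation~\eqref{eq:n0}}\label{app:count}

We have $(1-\delta/8)^{-2}\le1+\delta/3$ and $M\nu\le\nu+\delta L/2$. Since $(1+\delta/3)(1+\delta/2)\le1+\delta$,
\[
\frac{L+M\nu}{(1-\delta/8)^2}\le(1+\delta)L+2\nu\le(1+\delta)\log\frac1\beta+8\nu .
\]
As $n_0\ge n-2J^2m$, it is enough that
\begin{equation}\label{eq:suffices}
n\ge\frac{(1+\delta)\log(1/\beta)}{2\alpha^2}+\frac{4\nu}{\alpha^2}+(2J^2+1)m .
\end{equation}
By the minimality of $J$, we have $2^J\le96J/(\delta\alpha)$. Hence $J=O(b)$, $2^J=O(b/(\delta\alpha))$ and $\nu=O(\lambda)$. By the maximality of $M$, we have $M\ge\frac12\min\{2^J,\delta L/(2\nu)\}$, and so
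\[
L2^H=\frac{L4^J}M\le2L2^J+\frac{4\nu4^J}\delta .
\]
Substituting into~\eqref{eq:m} gives
\[
m=O\left(\nu^22^J\sqrt k+\frac{\nu^24^J}\delta+J2^J\log\frac1\beta\right)=O\left(b^2\Big(\frac{\lambda^2\sqrt k+\log(1/\beta)}{\delta\alpha}+\frac{\lambda^2}{\delta^3\alpha^2}\Big)\right).
\]
Thus~\eqref{eq:main} implies~\eqref{eq:suffices} when $C$ is large enough. \qed

\section{Proof of Theorem~\ref{thm:nonlinear}}\label{app:nonlinear}

Let $P$ be uniform on $\{0,1\}$, so that $S$ is uniform on $\{0,1\}^n$. Write $\dist$ for the Hamming distance. Let $\zeta$ be a $\mathrm{Binomial}(n,1/2)$ variable, and put $r=\lceil n/3\rceil$ and $p=\Pr(\zeta\le r)$. Since $r\le0.34n$, Hoeffding's inequality gives $0.07n\le\log_2(1/p)\le n$. Let $T=\lfloor\log_2(1/p)\rfloor-D$. Then $1\le T\le n$ and
\[
2^{-D-1}<2^Tp\le2^{-D}.
\]
For $i\ge r$ we have $\binom n{i+1}\le2\binom ni$. It follows that $\Pr(\zeta\le r+x)\le3^xp$ for all $x\ge0$.

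\paragraph{The code.} Draw independent uniform codewords $c_w\in\{0,1\}^n$ for $w\in\{0,1\}^T$. The distances $\dist(S,c_w)$ are independent copies of $\zeta$. Let $E_w$ be the event that both of the following hold:
\begin{itemize}
\item $\dist(S,c_w)\le r$;
\item for every $j\le T$, each $w'$ that first differs from $w$ in position $j$ has $\dist(S,c_{w'})>r+(D+j)/4$.
\end{itemize}
The second condition is independent of the first. It fails with probability at most
\[
\sum_{j=1}^T2^{T-j}3^{(D+j)/4}p\le\sum_{j\ge1}(2/3)^{D+j}\le\frac12 .
\]
The events $E_w$ are disjoint, so their union has probability at least $2^Tp/2\ge2^{-D-2}$. Fix a code for which this bound holds over the choice of $S$ alone.

\paragraph{The analyst.} For a prefix $z$, let $d_z(S)$ be the least distance from $S$ to a codeword whose index begins with $z$. In stage $j=1,\dots,T$, the analyst holds a prefix $z$ of length $j-1$. It asks the low-sensitivity query
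\[
q(S)=\frac12+\frac{d_{z1}(S)-d_{z0}(S)}{2n}
\]
a total of $k_j=\lceil n^2\log(2n)/(D+j)^2\rceil$ times. It appends $0$ to $z$ if the average answer exceeds $1/2$, and appends $1$ otherwise.

Suppose that $E_w$ holds and that $z$ is a prefix of $w$. Then $q(S)$ lies on the correct side of $1/2$, at distance at least $(D+j)/(8n)$. By Hoeffding's inequality for the noise, the stage errs with probability at most $\exp(-k_j(D+j)^2/n^2)\le1/(2n)$. Given $E_w$, the analyst therefore recovers $w$ with probability at least $1/2$.

Its last query is $\dist(S,c_z)/n$, where $z$ is the recovered index. The true value of this query is $1/2$. If $z=w$, the answer is at most $0.34+0.05$, so the error exceeds $1/10$. This happens with probability at least $2^{-D-3}$. The number of queries is at most
\[
1+\sum_{j=1}^Tk_j\le1+n+\frac{n^2\log(2n)}D\le\frac{2n^2\log(2n)}D ,
\]
as claimed. \qed

\end{document}
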